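# An Area Law for Replicate-to-All Hot-Data Download with Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded storage system can shorten the download of a hot symbol by sending each request to every server and cancelling the remaining copies once the symbol can be decoded. The largest request rate that this strategy sustains is known for MDS codes. For other codes it depends on a system of interacting queues. In this paper, we ask which property of the code determines this rate, assuming Poisson requests for one symbol and independent exponential service times of mean one. Let $a$ be the area under the symbol's failure-probability curve on the erasure channel. We prove that for every code and every choice of recovery sets, the largest stable rate lies between $1/a-1$ and $1/a+2$. It equals $1/a+o(1)$ under an explicit condition that excludes dominant servers. When all recovery sets are used, every transitive linear $[n,k]$ code therefore sustains a rate between $n/k$ and $n/k+3$ for each stored symbol, whatever its locality and availability.

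## I. Introduction

An erasure code lets a storage system rebuild a data symbol from many different sets of servers. *Replicate-to-all* scheduling uses this freedom to avoid slow servers. Every server receives a copy of each request, and the request leaves when the finished copies suffice for decoding. The price is wasted work, which limits the arrival rate at which the queues remain stable. We call this limit the *capacity* $\lambda^*$, and measure it in units of the service rate of one server.

If any $k$ out of $n$ exponential servers suffice, the capacity is $n/k$ [4], [5]. For other codes, the work consumed by a request depends on which servers have run ahead of the others. Aktaş, Najm and Soljanin [1] studied these *leading servers* in a simplex code, where the hot symbol is read from its systematic server or from one of $t$ disjoint pairs. Their bounds on the download time place the capacity between a quantity of order $\sqrt t$ and $t+1$. The smaller value is the capacity of the *split-merge* system [2], in which no server may run ahead. Bounds and approximations for general locality are developed in [3].

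In this paper, we ask how the capacity depends on the code. The answer is given by a static quantity. Keep each server independently with probability $u$, let $h(u)$ be the probability that the hot symbol cannot be recovered, and put $a=\int_0^1h(u)\,du$. For identical exponential servers and a single hot symbol, we prove the following.

1) For every code, $1/a-1\le\lambda^*\le 1/a+2$. Letting servers run ahead adds at most $3$ to the split-merge capacity, however many servers there are.

2) Let $w_v$ be the probability that server $v$ completes an isolated request. If $\sum_v w_v^2=o(a)$ along a sequence of codes, then $\lambda^*=1/a+o(1)$.

3) If $a\to0$ and the load stays bounded away from one, the split-merge bound on the mean download time has relative error $O(a\log(1/a))$.

For example, the $[1023,10]$ simplex code has capacity between $25$ and $29$ when it is decoded from its systematic server and its $511$ pairs. The same stored data has capacity between $102$ and $106$ when all recovery sets are used. The upper bound that follows from [1] in the first case is $512$.

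Several tools come from earlier work. The reduction to a saturated system is the saturation rule of Baccelli and Foss [6]; Stolyar [7] takes a related particle-system view of cancellation. We use an ageing theorem from reliability theory [8], and the link between small Shapley values and sharp thresholds found by Kalai [10]. Combining symmetry, sharp thresholds and the area theorem [11] is the idea of Kudekar et al. [12]. The mean time of an isolated download has been studied, in different language, for DNA storage [13], [14]. Our main new step is Lemma 3, which dominates the leading servers at a departure by a mixture of independent servers.

Sec. II gives the model. Sec. III proves the bounds that hold for every code, and Sec. IV sharpens them for codes without dominant servers. Sec. V treats the download time. Sec. VI evaluates the results for symmetric codes and availability codes.

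## II. System Model

There are $n$ servers and a family $\mathcal R$ of *recovering* subsets of $[n]$. The family is closed under taking supersets, contains $[n]$, and does not contain $\emptyset$. Nothing else is assumed about the code or the decoder.

Requests for the hot symbol arrive as a Poisson process of rate $\lambda$. Each request places one copy in the FIFO queue of every server. Service times are independent and exponential with mean one. A request departs when the servers that have finished it form a recovering set. Its other copies are cancelled at that moment, and not before. Decoding and cancellation take no time.

Write $\Phi(x)=\min_{R\in\mathcal R}\max_{v\in R}x_v$. An isolated request with service times $X=(X_v)$ takes time $W=\Phi(X)$. With $h$ and $a$ as in Sec. I,
$$
\Pr\{W>s\}=h(1-e^{-s}),\qquad a=E[1-e^{-W}]\in(0,1).
$$
Put $m=E[W]$. The split-merge system is the $M/G/1$ queue with service time $W$, so its capacity is $1/m$.

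Let $A_j$ and $D_j$ be the arrival and departure times of request $j$. Let $C_{v,j}$ be the time at which server $v$ would finish it if that copy were not cancelled. Starting from $C_{v,0}=D_0=0$,
$$
C_{v,j}=\max\{A_j,\min(C_{v,j-1},D_{j-1})\}+X_{v,j},\qquad D_j=\Phi(C_{\cdot,j}). \tag{1}
$$
Requests depart in order. Since (1) is monotone, delaying arrivals or inserting earlier requests can only delay departures.

We write $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^+=x\vee0$. These act coordinatewise on vectors.

## III. Replicate-to-all with an Arbitrary Code

### A. The saturated system

Let $T_{i,j}$ be the time needed to clear requests $i,\dots,j$ when they are all present at time zero and there are no others. Write $T_J=T_{1,J}$. The next lemma is the saturation rule [6] for our system.

**Lemma 1.** *The limit $\tau=\lim_J E[T_J]/J=\inf_J E[T_J]/J$ exists, and $1/n\le\tau\le m\wedge1$. The download times $D_j-A_j$ are tight if $\lambda<1/\tau$, and tend to infinity almost surely if $\lambda>1/\tau$. Thus $\lambda^*=1/\tau$.*

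*Proof.* Holding back requests $i,\dots,j$ until the earlier ones have left gives
$$T_{1,j}\le T_{1,i-1}+T_{i,j}. \tag{2}$$
By the subadditive ergodic theorem, $T_J/J$ converges to $\tau=\inf_JE[T_J]/J\le m$, almost surely and in mean. Also $T_J\le\max_v\sum_{j\le J}X_{v,j}$, so $\tau\le1$. Each departure needs a service completion, so $\tau\ge1/n$.

If $\lambda\tau>1$, then $D_J-A_J\ge T_J-A_J\to\infty$. If $\lambda\tau<1$, choose $J$ with $\lambda E[T_J]<J$ and group the requests into batches of $J$. Release a batch when it is complete and the previous batch has left. The batches form a stable $GI/GI/1$ queue, and no request leaves earlier than in the original system. ∎

With an infinite backlog, all servers are always busy. We may therefore generate the service completions by independent rate-one Poisson processes $N=(N_v)$. The *position* $P_v$ of server $v$ is the number of its copies that have been finished or cancelled. The number of departures is $\Psi(P)=\max_{R\in\mathcal R}\min_{v\in R}P_v$. A point of $N_v$ adds one to $P_v$, after which $P$ is replaced by $P\vee\Psi(P)$. Both operations preserve the coordinatewise order.

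For $\ell\in\mathbb Z_{\ge0}^n$, let $F_J(\ell)$ be the mean time until the $J$th departure when server $v$ starts with its first $\ell_v$ copies finished. We call $\ell$ the *lead vector*. The function $F_J$ is bounded and nonincreasing, with $F_0=0$ and $F_J(0)=E[T_J]$. Define
$$
x(s)=\ell+N(s),\qquad L(s)=(x(s)-1)^+,\qquad S=\inf\{s\ge0:\operatorname{supp}x(s)\in\mathcal R\}.
$$
The first departure occurs at time $S$ and leaves the lead vector $L(S)$. Hence
$$F_J(\ell)=E[S+F_{J-1}(L(S))]. \tag{3}$$
For every vector $x$ we have $F_J(x)\ge F_J(x\vee1)=F_{J-1}((x-1)^+)$. The Markov property at time $S\wedge d$ therefore gives, for every deadline $d\ge0$,
$$F_J(\ell)\ge E[S\wedge d+F_{J-1}(L(S\wedge d))]. \tag{4}$$

### B. An isolated request

**Lemma 2.** *For every nondecreasing $\varphi\ge0$,*
$$\int_0^\infty\varphi(s)e^{-s}\Pr\{W>s\}\,ds\le\int_0^\infty\varphi(s)e^{-s/a}\,ds.$$
*The inequality is reversed for nonincreasing $\varphi\ge0$. In particular, with $\Lambda=1/a-1$,*
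$$a\le m\le\frac1\Lambda,\qquad E[W^j]\le\frac{j!}{\Lambda^j},\qquad E[e^{\theta W}]\le\frac{\Lambda}{\Lambda-\theta}\quad(0\le\theta<\Lambda).$$

*Proof.* The variable $W$ is the lifetime of a monotone system of independent exponential components. For such a lifetime, $\Pr\{W>s\}^{1/s}$ is nonincreasing in $s$ [8]. So
$$\Delta(s)=e^{-s}\bigl(\Pr\{W>s\}-e^{-\Lambda s}\bigr)$$
is nonnegative before some $s_0$ and nonpositive after it. Its integral is $a-a=0$. Therefore $\int\varphi\Delta=\int(\varphi-\varphi(s_0))\Delta$ has the stated sign.

The moment bounds follow by taking $\varphi(s)=js^{j-1}e^s$ and $\varphi(s)=e^{(1+\theta)s}$. Finally, $a\le m$ because $1-e^{-W}\le W$. ∎

Consequently, uniformly over all codes with $a\to0$,
$$m\sim a,\qquad E[W^j]=O(a^j),\qquad a=m-\tfrac12E[W^2]+O(a^3). \tag{5}$$

### C. Leading servers

Even if the initial leads are independent, the coordinates of $L(S)$ are dependent in a way that reflects the whole code. The following lemma removes this dependence by running the servers for an independent random time.

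**Lemma 3.** *Let the coordinates of $\ell$ be i.i.d. and independent of $N$. Let $Y$ be independent of $(\ell,N)$ and distributed as $e^W-1$. For every $d\ge0$ and every bounded nondecreasing function $G$,*
$$E[G(L(S\wedge d))]\le E[G(L(Y\wedge d))].$$

*Proof.* A point of $N_v$ increases $L_v$ exactly when $x_v\ge1$ just before it. Let $e_v$ be the $v$th unit vector. For both $\sigma=S$ and $\sigma=Y$, the compensation formula for Poisson processes gives
$$
E[G(L(\sigma\wedge d))]=E[G(L(0))]+\sum_v\int_0^dE\Bigl[\bigl(G(L(s)+e_v)-G(L(s))\bigr)\mathbf 1\{x_v(s)\ge1,\ \sigma>s\}\Bigr]ds. \tag{6}
$$

Fix $s$ and $v$, and condition on $L(s)$ and on $x_v(s)\ge1$. The coordinates of $x(s)$ remain independent. Server $v$ belongs to $\operatorname{supp}x(s)$, and so does every server $i$ with $L_i(s)\ge1$. Any other server $i$ is conditioned only on $x_i(s)\le1$. Since
$$\Pr\{x_i(s)=1\}\ge s\Pr\{x_i(s)=0\},$$
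it belongs to the support with conditional probability at least $s/(1+s)$.

The event $\{S>s\}$ says that this support is not recovering. Its conditional probability is therefore at most
$$h\Bigl(\frac s{1+s}\Bigr)=\Pr\{W>\log(1+s)\}=\Pr\{Y>s\}.$$
The increments of $G$ are nonnegative, so each integrand in (6) is no larger for $\sigma=S$ than for $\sigma=Y$. ∎

Given $Y$, the coordinates of $L(Y\wedge d)$ are again i.i.d., so the lemma can be iterated. We use the mean lead of a server as a potential. Put $\beta(x)=x-1+e^{-x}$.

**Proposition 1.** *For all $b>0$ and $c\ge1$,*
$$\tau\ge\min_{0\le z\le b}E\Bigl[W\wedge b+(c-1)z-c\,\beta\bigl((z+e^W-1)\wedge b\bigr)\Bigr]. \tag{7}$$

*Proof.* Call the right side $\gamma$. For a law $\nu$ on $\mathbb Z_{\ge0}$, let $\bar\nu$ be its mean and let $z(\nu)=-\log\nu(0)$. Let $F_J(\nu)$ be the average of $F_J(\ell)$ over i.i.d. leads with law $\nu$. We prove by induction on $J$ that
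$$F_J(\nu)\ge J\gamma-c\bar\nu\qquad\text{whenever }\bar\nu<\infty\text{ and }z(\nu)\le b. \tag{8}$$
The case $J=0$ is clear.

For the inductive step, put $z=z(\nu)$ and $d=b-z$. Each server lies in $\operatorname{supp}x(s)$ independently with probability $1-e^{-z-s}$. Hence $\Pr\{S>s\}=\Pr\{W>z+s\}$, and
$$E[S\wedge d]=E[(W\wedge b-z)^+]\ge E[W\wedge b]-z.$$
Let $\nu_s$ be the law of $L_v(s)$. For $s\le d$,
$$z(\nu_s)\le z+s\le b,\qquad \bar\nu_s=\bar\nu+s-(1-e^{-z-s})=\bar\nu-z+\beta(z+s).$$
Apply (4), then Lemma 3 with $G=-F_{J-1}$, and then the induction hypothesis:
$$
\begin{aligned}
F_J(\nu)&\ge E[W\wedge b]-z+E[F_{J-1}(\nu_{Y\wedge d})]\\
&\ge E[W\wedge b]-z+(J-1)\gamma-c\bigl(\bar\nu-z+E[\beta((z+Y)\wedge b)]\bigr)\\
&\ge J\gamma-c\bar\nu .
\end{aligned}
$$
This proves (8). Taking $\nu$ to be the point mass at zero gives $E[T_J]\ge J\gamma$. ∎

### D. Bounds on the capacity

**Theorem 1.** *For every $n$ and every family $\mathcal R$ as in Sec. II,*
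$$\frac1a-1\;\le\;\frac1m\;\le\;\lambda^*\;\le\;\frac1a+2\;\le\;\frac1m+3 .$$
*Moreover, $\lambda^*\le1/a+O(\sqrt a)$ as $a\to0$, with an absolute implied constant.*

*Proof.* The first and last inequalities are in Lemma 2, and the second is in Lemma 1.

For the third, take $b=1/2$ and $c=3/2$ in (7), and write $Y=e^W-1$. Let
$$\psi(x)=\log(1+x)-\tfrac13\bigl(1-(1+x)^{-3}\bigr).$$
Appendix A shows that $0\le\psi'\le1/2$ on $[0,\infty)$ and that $\frac32\beta\le\psi$ on $[0,1/2]$. Hence
$$\tfrac32\beta((z+Y)\wedge b)\le\psi(z+Y)\le\psi(Y)+z/2 .$$
If $W\le1/2$, the integrand in (7) is thus at least $W-\psi(Y)=(1-e^{-3W})/3$. If $W>1/2$, it is at least $\frac12-\frac32\beta(\frac12)>0.34>\frac13$. By Lemma 2 with $\varphi(s)=e^{-2s}$,
$$\tau\ge\tfrac13E[1-e^{-3W}]=\int_0^\infty e^{-3s}\Pr\{W>s\}\,ds\ge\frac1{1/a+2}.$$

For the final assertion, take $b=\sqrt a$ and $c=e^b$. Then $c\beta'\le c-1$ on $[0,b]$, so the integrand in (7) is at least $W\wedge b-e^b\beta(Y\wedge b)$. Now $\beta(x)\le x^2/2$, $Y\wedge b\le e^bW$ and $(W-b)^+\le W^4/b^3$. With (5), these give
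$$\tau\ge m-\frac{E[W^4]}{b^3}-\frac{e^{3b}}2E[W^2]=a-O(a^{5/2}). \tag{9}$$
Taking reciprocals completes the proof. ∎

When any $k$ out of $n$ servers suffice, $a=k/(n+1)$ and $\lambda^*=n/k=1/a-1/k$. So the lower bound is attained by replication ($k=1$), and the constant $2$ cannot be replaced by a negative number. We do not know whether it can be replaced by $0$.

## IV. Codes without Dominant Servers

Let $w_v=\Pr\{W=X_v\}$ be the probability that server $v$ completes an isolated request. These numbers sum to one, and they are the Shapley values of $\mathcal R$. Define
$$\eta=\frac1a\sum_vw_v^2 .$$

**Theorem 2.** *Along any sequence of systems with $\eta\to0$, we have $\lambda^*-1/a\to0$.*

The error is additive even when the capacity tends to infinity. For the $k$-out-of-$n$ system, $\eta=(n+1)/(nk)$ and $1/a-\lambda^*=1/k$, so within that family the hypothesis is also necessary.

It suffices to prove $\tau=a+o(a^2)$ along every subsequence on which $a$ converges. Subsections B and C treat a zero limit and a positive limit, respectively.

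### A. The value of a head start

For $B\subseteq[n]$, let $W_B$ be obtained from $W=\Phi(X)$ by setting $X_v=0$ for $v\in B$. Put
$$g(B)=E[W-W_B],\qquad\partial_vg(B)=g(B\cup\{v\})-g(B).$$
The function $g$ is nondecreasing, takes values in $[0,m]$, and equals $m$ on $\mathcal R$.

Let $h_v^0(u)$ and $h_v^1(u)$ be the failure probability $h(u)$ conditioned on server $v$ being absent and present, respectively. Then $I_v=h_v^0-h_v^1$ is the probability that $v$ is pivotal.

**Lemma 4.**

*(i) $\sum_v\partial_vg(B)=\mathbf 1\{B\notin\mathcal R\}$.*

*(ii) $g(\{v\})=w_v=\int_0^1I_v(u)\,du$.*

*(iii) If $M$ contains each server independently with probability at most $1-e^{-\delta}$, then $E[g(B\cup M)]\le g(B)+\delta$.*

*Proof.* For $B\in\mathcal R$, all terms in (i) vanish. For $B\notin\mathcal R$, conditioning on the first completion outside $B$ gives
$$(n-|B|)E[W_B]=1+\sum_{v\notin B}E[W_{B\cup\{v\}}],$$
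which is (i).

Conditioning on $1-e^{-X_v}=u$ gives $w_v=\int_0^1I_v$. Also $g(\{v\})=\int_0^1(h-h_v^1)(1-u)^{-1}du$ and $h-h_v^1=(1-u)I_v$. This proves (ii).

For (iii), we may assume by monotonicity that the probability equals $1-e^{-\delta}$. Memorylessness then gives $E[W_{B\cup M}]=E[(W_B-\delta)^+]$. ∎

The next lemma says that a small random head start does not create dominant servers. It is proved in Appendix B.

**Lemma 5.** *Suppose that $a\to0$ and $\eta\to0$, and let $M$ be as in Lemma 4(iii) with $\delta=O(a^2)$. Then*
$$E\Bigl[\max_{Q\subseteq[n]}\sum_v\partial_vg(Q)\,g(M\cup\{v\})\Bigr]=o(a).$$

### B. Vanishing area

*Proof of Theorem 2 when $a\to0$.* By (9), only $\tau\le a+o(a^2)$ remains to be shown. Fix $K,\varepsilon>0$ and put $H=Ka$.

We slow the system down by discarding some leads. Use an independent copy $N^j$ of $N$ for request $j$, and let $Q^j(s)=\{v:N_v^j(s)\ge2\}$. Start from $B_1=\emptyset$. Let $S_j$ be the first time at which $B_j\cup\operatorname{supp}N^j(s)$ is recovering, and set $B_{j+1}=Q^j(S_j\wedge H)$. The indicator vector of $B_{j+1}$ is at most the lead vector left by this departure. By (3) and monotonicity,
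$$E[T_J]\le\sum_{j\le J}E[S_j]=\sum_{j\le J}\bigl(m-E[g(B_j)]\bigr).$$

For $j\ge2$, the set $B_j$ is contained in $Q^{j-1}(H)$, which is independent of $N^j$. Replacing $B_j$ by this larger set can only shorten $S_j$ and shrink $B_{j+1}$. Hence
$$\tau\le m-E[g(Q(\bar S\wedge H))]. \tag{10}$$
Here $Q(s)=\{v:N_v(s)\ge2\}$, the set $\bar B$ is a copy of $Q(H)$ independent of $N$, and $\bar S$ is the first time at which $\bar B\cup\operatorname{supp}N(s)$ is recovering.

Given $\bar B$ and $Q(s)$, each server outside $Q(s)$ has $N_v(s)=1$ independently with probability $s/(1+s)$. The compensation formula gives
$$
E[g(Q(\bar S\wedge H))]=\int_0^H\frac s{1+s}\,E\Bigl[\sum_v\partial_vg(Q(s))\,p_s\bigl(\bar B\cup Q(s)\cup\{v\}\bigr)\Bigr]ds, \tag{11}
$$
where $p_s(B)=\Pr\{W_B>\log(1+s)\}$. Since $\log(1+s)\le s$, Markov's inequality for $W-W_B$ gives
$$p_s(B)\ge\Pr\{W>s+\varepsilon a\}-\frac{g(B)}{\varepsilon a}.$$

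The set $M=\bar B\cup Q(H)$ satisfies Lemma 4(iii) with $\delta=H^2$, because $e^{-H}(1+H)\ge e^{-H^2/2}$. In particular, $\Pr\{Q(s)\in\mathcal R\}\le E[g(M)]/m\le\delta/m\to0$ for $s\le H$. By Lemma 4(i) and Lemma 5, the expectation inside the integral in (11) is at least $\Pr\{W>s+\varepsilon a\}-o(1)$, uniformly in $s\le H$. Therefore
$$E[g(Q(\bar S\wedge H))]\ge\tfrac12E\bigl[\bigl((W-\varepsilon a)^+\wedge Ka\bigr)^2\bigr]-o(a^2).$$
The square on the right is at least $W^2-2\varepsilon aW-W^3/(Ka)$. Thus (10) and (5) give
$$\tau\le a+O(\varepsilon+1/K)\,a^2+o(a^2).$$
Let $\varepsilon\to0$ and $K\to\infty$. ∎

### C. Area bounded away from zero

*Proof of Theorem 2 when $a\to a_0>0$.* We must show that $\tau\to a_0$. Since $\max_vw_v\le\sqrt\eta\to0$, the threshold is sharp: $1-e^{-W}\to a_0$ in probability (Appendix C).

For the lower bound, take $c=1$ in (7) and any fixed $b$ with $1-e^{-b}<a_0$. Then
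$$\tau\ge E[W\wedge b]-\beta(b)\longrightarrow b-\beta(b)=1-e^{-b}.$$
Hence $\liminf\tau\ge a_0$. Since $\tau\le1$, this settles the case $a_0=1$.

Otherwise fix $p\in(a_0,1)$ and $0<\varepsilon<p-a_0$. For a constant $s_0$ chosen below, put $s_j=s_0+jp$ and define
$$y^0=N(s_0),\qquad x^j=y^{j-1}+N(s_j)-N(s_{j-1}),\qquad y^j=(x^j-1)^+ .$$
The coordinates are independent copies of the $M/D/1$ queue-length recursion with load $p$. This recursion has a stationary law with finite mean. Under that law, $\Pr\{x^j_v\ge1\}=p$ by balance of means.

Choose $s_0=s_0(p,\varepsilon)$ so large that $y^0_v$ is at least an independent stationary variable with probability at least $1-\varepsilon$. The recursion is monotone, so $\Pr\{x_v^j\ge1\}\ge p-\varepsilon$ for all $j$. For fixed $J$, the supports of $x^1,\dots,x^J$ are then all recovering with probability at least $1-Jh(p-\varepsilon)$, which tends to one.

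On this event, the saturated system driven by $N$ satisfies $P(s_j)\ge j+y^j$ for $0\le j\le J$. This is clear for $j=0$. If it holds for $j-1$, then $P(s_j)\ge j-1+x^j$. So request $j$ has departed by time $s_j$, and $P(s_j)\ge j\vee(j-1+x^j)=j+y^j$.

Thus $T_J\le s_0+Jp$ with probability tending to one. By (2) and Lemma 2, $E[T_J^2]\le J^2E[W^2]$ stays bounded. It follows that
$$\limsup\tau\le\limsup E[T_J]/J\le p+s_0/J.$$
Let $J\to\infty$ and then $p\downarrow a_0$. ∎

## V. Download Time

By (1), $E[D_j-A_j]$ is nondecreasing in $j$. Its limit $\bar T\ge m$ is the mean download time. For $\lambda m<1$, the split-merge system gives the upper bound [2]
$$\bar T\le\bar T_{\rm sm}=m+\frac{\lambda E[W^2]}{2(1-\lambda m)} .$$
Theorem 1 shows that this bound is accurate for every code of large capacity.

**Theorem 3.** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that, whenever $a\le1/2$ and $\lambda\le\rho(1/a-1)$,*
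$$0\le\bar T_{\rm sm}-\bar T\le C_\rho\,a^2\log(1/a).$$

*Proof.* Let $W_j=\Phi(X_{\cdot,j})$ and $\xi_J=\sum_{j\le J}W_j-T_J$. By Lemma 1 and Theorem 1,
$$E[\xi_J]\le J(m-\tau)\le3Jm^2.$$
By (1) and (2), for every $i\le J$,
$$D_J\ge A_i+T_{i,J}\ge A_i+\sum_{j=i}^JW_j-\xi_J .$$
The maximum over $i$ of $A_i+\sum_{j=i}^JW_j$ is the departure time of request $J$ under split-merge. So $\bar T$ is at least the mean split-merge download time of request $J$, minus $3Jm^2$.

Let $Z_i$ be a random walk from zero whose steps are distributed as $W$ minus an independent interarrival time. The split-merge waiting time of request $J$ has the law of $\max_{i<J}Z_i$. The stationary waiting time has the law of $\sup_iZ_i$.

Take $\theta=(1-\rho)\Lambda/2$. Lemma 2 gives $E[e^{\theta Z_1}]\le q$, where $q=4\rho/(1+\rho)^2<1$. The two mean waiting times differ by at most $\sum_{i\ge J}E[Z_i^+]\le q^J/(\theta(1-q))$. Since $m\le1/\Lambda\le2a$,
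$$\bar T_{\rm sm}-\bar T\le12Ja^2+\frac{4a\,q^J}{(1-\rho)(1-q)} .$$
Choose $J=\lceil\log(1/a)/\log(1/q)\rceil$. ∎

## VI. Symmetric Codes and Availability Codes

### A. Decoding from all recovery sets

Consider a linear $[n,k]$ code with generator columns $G_1,\dots,G_n$, one per server. Suppose that the hot symbol is the one stored on server $i$. Under *full decoding*, a set is recovering if its columns span $G_i$.

Keep each of the other $n-1$ columns with probability $u$, and let $\hat h_i(u)$ be the probability that the kept columns do not span $G_i$. The area theorem [11] states that
$$\sum_i\int_0^1\hat h_i(u)\,du=k.$$
Indeed, if the columns are revealed at independent uniform times, the $i$th integral is the probability that $G_i$ raises the rank.

A code is *(doubly) transitive* if its group of permutation automorphisms is. For a transitive code, each of these integrals equals $k/n$.

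**Corollary 1.** *Under full decoding, every stored symbol of a transitive linear $[n,k]$ code has*
$$n/k\le\lambda^*\le n/k+3.$$

*Proof.* Here $h=(1-u)\hat h_i$, so $m=\int_0^1h(u)(1-u)^{-1}du=k/n$, as found in [13]. Apply Theorem 1. ∎

When a systematic server $i$ is present, $w_i=m$ and hence $\eta\ge a$. Theorem 2 then applies only if $a\to0$. This restriction disappears for a *degraded read*, in which the systematic server is unavailable.

**Corollary 2.** *For doubly transitive linear $[n,k]$ codes with $k<n$ and $k\to\infty$, degraded reads under full decoding have*
$$\lambda^*=n/k+o(1).$$

*Proof.* By transitivity and $k<n$, the other columns span $G_i$. We have $h=\hat h_i$ and $a=k/n$. The stabilizer of $i$ is transitive on the remaining servers, so each has $w_v=1/(n-1)$. Thus $\eta\le2/k$, and Theorem 2 applies. ∎

For degraded reads, Reed–Muller codes of growing dimension and any rate below one therefore match the capacity $(n-1)/k$ of an MDS code up to $o(1)$.

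**Corollary 3.** *For the binary $[n=2^k-1,k]$ simplex code with its systematic server present and full decoding,*
$$\lambda^*=\frac nk+\frac12+o(1)\qquad(k\to\infty).$$

*Proof.* The code is doubly transitive and $a\sim m=k/n$. So $\sum_vw_v^2\le(k/n)^2+1/(n-1)=o(a)$, and Theorem 2 applies.

Read the other $n-1$ columns in random order, and let $V$ be the number needed to span $G_i$. The moments of uniform order statistics give
$$\int_0^1\hat h_i\,du=\frac{E[V]}n,\qquad\int_0^1u\,\hat h_i\,du=\frac{E[V(V+1)]}{2n(n+1)} .$$
In particular $E[V]=k$. There are $2^{k-1}$ hyperplanes that miss $G_i$, and each contains half of the other columns. Hence $\Pr\{V>j\}\le2^{k-1-j}$, and $k^2\le E[V^2]\le k^2+O(k)$. It follows that
$$a=\frac kn-\frac{k^2}{2n^2}\bigl(1+O(1/k)\bigr),$$
so $1/a=n/k+1/2+o(1)$. ∎

Up to a factor of two and an additive constant, no linear code does better for all of its data symbols.

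**Corollary 4.** *If $k$ data symbols are linearly encoded on $n$ servers, one code symbol per server, then some data symbol has $\lambda^*\le2n/(k+1)+3$, whichever recovery sets are used.*

*Proof.* We use the counting bound of [14]. Generate the isolated downloads of all $k$ symbols from the same service times. After $j$ servers have finished, at most $j$ data symbols are decodable. The $j$th server finishes after a mean time of at least $j/n$. So some data symbol has $m\ge(k+1)/(2n)$, and Theorem 1 applies. ∎

### B. Decoding from disjoint recovery groups

Suppose now that the hot symbol is read only from its systematic server or from one of $t$ disjoint groups of $r$ servers, as in [1]–[3]. Then
$$a=\int_0^1(1-u)(1-u^r)^t\,du,$$
and Theorem 1 gives the capacity to within $2$ for all $r$ and $t$.

**Corollary 5.** *For fixed $r\ge2$ and $t\to\infty$,*
$$\lambda^*=\frac{t^{1/r}}{\Gamma(1+1/r)}+\frac{\Gamma(1+2/r)}{2\,\Gamma(1+1/r)^2}+o(1).$$

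*Proof.* For $j=1,2$, the beta integral gives
$$\int_0^1u^{j-1}(1-u^r)^t\,du=\frac1j\,\Gamma(1+j/r)\,t^{-j/r}\bigl(1+O(1/t)\bigr).$$
This yields the stated expansion for $1/a$. By symmetry, $\sum_vw_v^2\le m^2+1/(rt)=o(a)$, so Theorem 2 applies. ∎

A simplex code decoded from pairs thus has capacity about $\sqrt{2n/\pi}$, against about $n/\log_2n$ under full decoding. Select-one scheduling [1], which sends each request to a single recovery set, sustains $(n+1)/2$. On the same stored data, full decoding reduces the throughput penalty of replicate-to-all from a factor of order $\sqrt n$ to a factor of order $\log n$.

## Appendix

### A. The inequalities used in Theorem 1

Put $y=1/(1+x)$. For $x\ge0$ we have $\psi'(x)=y-y^4$, which lies between $0$ and $\frac34\,4^{-1/3}<\frac12$.

Let $f=\psi-\frac32\beta$. Then $f(0)=f'(0)=0$ and
$$e^xf''(x)=e^xy^2\,(4y^3-1)-\tfrac32 .$$
On $[0,1/2]$, both $e^xy^2$ and $4y^3-1$ are positive and decreasing. So $f$ is first convex and then concave on this interval. It is nonnegative on the convex part. On the concave part it is nonnegative because
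$$f(\tfrac12)=\log\tfrac32-\tfrac{19}{81}-\tfrac32\bigl(e^{-1/2}-\tfrac12\bigr)>0.011 .$$

### B. Proof of Lemma 5

Recall that $m\sim a$. Fix $\varepsilon>0$, and define the set
$$U(M)=\{v:g(M\cup\{v\})>\varepsilon m\},$$
which increases with $M$. For every $Q$, the numbers $\partial_vg(Q)$ lie in $[0,m]$ and sum to at most one. Therefore
$$\sum_v\partial_vg(Q)\,g(M\cup\{v\})\le\varepsilon m+m\bigl(1\wedge m|U(M)|\bigr).$$
Since $\varepsilon$ is arbitrary, it suffices to prove that $E[1\wedge m|U(M)|]\to0$.

Call a set $M$ *light* if $g(M)\le\varepsilon m/2$. If $M$ is light and $v\in U(M)$, then $\partial_vg(M)\ge\varepsilon m/2$. By Lemma 4(i), a light set has $|U(M)|\le2/(\varepsilon m)$.

Fix an integer $J\ge2$. Let $M_1,\dots,M_J$ be independent copies of $M$, and let $\mathcal E$ be the event that their union is light. Lemma 4(iii) gives $\Pr\{\mathcal E^c\}\le2J\delta/(\varepsilon m)\to0$. On $\mathcal E$, each $M_i$ is light, and inclusion–exclusion gives
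$$\sum_i|U(M_i)|\le\frac2{\varepsilon m}+\sum_{i<j}|U(M_i)\cap U(M_j)| . \tag{12}$$

Put $b_v=E[\partial_vg(M)]$. By Lemma 4, $\sum_vb_v\le1$ and $b_v\le E[g(M\cup\{v\})]\le w_v+\delta$. Independence and Markov's inequality now give
$$
\begin{aligned}
E\bigl[|U(M_1)\cap U(M_2)|\,\mathbf 1_{\mathcal E}\bigr]
&\le\sum_v\Pr\{M_1\text{ light},\,v\in U(M_1)\}\Pr\{v\in U(M_2)\}\\
&\le\frac2{\varepsilon^2m^2}\sum_vb_v(w_v+\delta)\\
&\le\frac2{\varepsilon^2m^2}\Bigl(\sum_vw_v^2+2\delta\Bigr)=o(1/m).
\end{aligned}
$$
Multiply (12) by $m\mathbf 1_{\mathcal E}/J$ and take expectations. By symmetry among the copies,
$$\limsup E[1\wedge m|U(M)|]\le\frac2{\varepsilon J}.$$
Let $J\to\infty$. ∎

### C. Small Shapley values give a sharp threshold

This implication is due to Kalai [10]. We derive the form used in Sec. IV-C from Talagrand's inequality [9]: there is an absolute constant $c_0>0$ such that, for every monotone family and every $u\in(0,1)$,
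$$-h'(u)\ge c_0\,h(u)(1-h(u))\log\frac1{\max_vI_v(u)} . \tag{13}$$

Suppose that $\max_vw_v=\zeta^4$ with $\zeta\le1/2$, and put $\sigma=2\zeta^3\le\zeta$. Call $u\in[0,1-\zeta]$ *bad* if $I_v(u)>\zeta$ for some $v$.

Let $u$ be bad, with such a $v$. Since $\int_0^1I_v\le\zeta^4$, there is a point $u'\in[u,u+\sigma]$ with $I_v(u')\le\zeta/2$. As $h_v^1$ is nonincreasing, $h_v^0(u)-h_v^0(u')\ge\zeta/2$. Using $h=(1-u)h_v^0+uh_v^1$ and $h_v^0\ge h_v^1$, we obtain
$$h(u)-h(u+\sigma)\ge h(u)-h(u')\ge(1-u)\zeta/2\ge\zeta^2/2 .$$
The integral of $h(u)-h(u+\sigma)$ over $[0,1-\zeta]$ is at most $\sigma$. So the bad points have measure at most $4\zeta$.

Integrating (13) over the other points of $[0,1-\zeta]$ gives
$$\int_0^1h(1-h)\,du\le5\zeta+\frac1{c_0\log(1/\zeta)} .$$
The variable $\Theta=1-e^{-W}$ has tail function $h$ and mean $a$. If $\Theta'$ is an independent copy, then
$$E|\Theta-a|\le E|\Theta-\Theta'|=2\int_0^1h(1-h)\,du,$$
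and this tends to zero with $\zeta$. ∎
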